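# Classical hardness without barren plateaus for randomly initialized quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum model is of little use if its gradients are too small to measure or if a classical computer can reproduce them. We show that quantum Boltzmann machines can avoid both defects, even when every coupling is an independent, zero-mean Gaussian of the same variance. Given a quantum circuit, we construct a set of Pauli generators whose thermal state, with high probability over the couplings, is efficiently preparable and records the output of the circuit in a two-qubit energy. The construction has unbounded degree. It uses either logarithmic locality and unit variance, or constant locality and polynomially large variance. Estimating the energy to constant error at random initialization is therefore BQP-hard, and no classical surrogate exists unless discrete logarithms have polynomial-size circuits. At unit variance, the same holds for the gradient. We also prove that the gradient is at least inverse polynomial, with high probability, on every Gaussian patch whose center and width are of polynomial scale. This bound covers our hard instances. It also covers every Pauli ansatz closed under single-qubit rotations, for every local Hamiltonian that shares a non-negligible term with the ansatz. Finally, we prove that ground-state energy estimation is QMA-hard on average over Gaussian couplings, for worst-case sets of constant-weight Pauli terms.

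## I. Introduction

Variational methods estimate a ground-state energy by minimizing the energy over a family of trial states. On a quantum computer, these states are usually produced by parameterized circuits [1]. Expressive circuits tend to have barren plateaus, meaning that the gradient at a random starting point is exponentially small [2].

Removing the plateau often removes the need for a quantum computer as well. Cerezo et al. [3] observed that many models known to be free of barren plateaus have a loss that can be estimated classically, at least after an initial round of quantum data collection. Moreover, expectation values of a broad class of randomly initialized circuits can be estimated classically to constant error, whatever the architecture [4]. Exceptions to the first observation can be built by placing a fixed, classically hard circuit inside the model [3, 5].

Quantum Boltzmann machines (QBMs) offer a different family of trial states, namely the thermal states of a parameterized Hamiltonian [6, 7]. Patel, Koch, Patel, and Wilde [8] proposed them for ground-state energy estimation. Assuming access to the thermal states, those authors gave an efficient gradient estimator and proved convergence to an approximate stationary point. They left open whether the energy landscape has barren plateaus. Related trainability results concern the relative-entropy loss [9], hidden units [10], and lattice systems at constant temperature [11].

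Whether QBMs improve on circuits depends on three questions. Are their gradients large enough to measure? Are their energies and gradients hard to compute classically at the random points where training starts? Can their thermal states be prepared at those points? We address all three.

## II. Summary of main results

Our main finding is that a QBM with no tuned coupling at all can carry out an arbitrary quantum computation, while remaining efficiently preparable and free of barren plateaus.

A *Pauli ansatz* is a set of $J$ non-identity Pauli strings $G_j$ on $n$ qubits, no two of them proportional. We call these strings generators. For a Hamiltonian $H$ and $\theta\in\mathbb R^J$, let

$$
G(\theta):=\sum_j\theta_jG_j,\qquad \rho(\theta):=\frac{e^{-G(\theta)}}{\operatorname{Tr}[e^{-G(\theta)}]},\qquad f(\theta):=\operatorname{Tr}[H\rho(\theta)].\tag{1}
$$

Random initialization means that $\theta\sim\mathcal N(0,\sigma^2I)$.

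Consider a quantum circuit that accepts an input $x$ with probability $p(x)$. We construct a Pauli ansatz with a weight-two generator $G_0$ such that, for $H=G_0$ and most $\theta$,

$$
f(\theta)\approx-s\tanh(s\theta_0),\qquad s:=1-\tfrac12\,p(x(\theta)).\tag{2}
$$

Here $x(\theta)$ is a nearly uniform bit string that is read off from the other parameters (Theorem 2). The generators have logarithmic weight if $\sigma=1$, and they can have constant weight if $\sigma$ is polynomially large. Because the input changes with $\theta$, the hardness of $f$ survives any polynomial amount of classical data collected before $\theta$ is drawn, assuming that discrete logarithms are hard (Corollary 3).

Two further results accompany this one. Theorem 1 excludes barren plateaus for these instances and for a broad class of ordinary ones, answering the question of [8] for that class. Theorem 4 shows that, unless QMA = BQP, the thermal-state access assumed in [8] cannot be supplied efficiently for every ansatz, even at the first step from a random initialization.

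Earlier hardness results are of a different kind. Efficiently preparable thermal states are known to encode quantum computation when the couplings are tuned [12], and there is a worst-case BQP-completeness result for the related Fermi–Dirac machines [13]. For random couplings, there are obstructions to stable algorithms [14], sum-of-squares lower bounds [15], and hardness of output probabilities at exponentially small error [16]. Our model, with worst-case terms and Gaussian coefficients, is semirandom in the sense of [15]. Our lower bounds apply to all polynomial-time algorithms, under the stated complexity assumptions.

## III. Lower bounds on the gradient

Call a Pauli ansatz *closed* if, together with each generator, it contains every Pauli string with the same support, up to sign. An example is the set of all one-qubit terms and all two-qubit terms on the edges of an arbitrary graph.

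**Theorem 1 (No Flat Patches).** *Fix a Pauli ansatz, a center $\bar\theta\in\mathbb R^J$, a width $\sigma>0$, and $\delta\in(0,1)$. Let $\theta\sim\mathcal N(\bar\theta,\sigma^2I)$ and $\Lambda:=1+\|\bar\theta\|_1+J\sigma$.*

*(a) Suppose that the ansatz is closed, that $H$ is $k$-local with $\|H\|\le1$, and that $\alpha:=\max_j2^{-n}|\operatorname{Tr}[HG_j]|>0$. Then, with probability at least $1-\delta$,*

$$
\|\nabla f(\theta)\|\ge\frac1\Lambda\left(\frac{\delta\alpha\sigma}{5\Lambda(3n)^{2k}}\right)^{9^k}.\tag{3}
$$

*(b) Suppose instead that $H=G_j$ and that $G_j$ anticommutes with some generator. Then, with probability at least $1-\delta$,*

$$
|\partial_jf(\theta)|\ge\frac{\delta}{2\Lambda}\left(\frac{\delta\sigma}{4\Lambda}\right)^4.\tag{4}
$$

For fixed $k$, these bounds are inverse polynomial whenever $\Lambda$, $1/\sigma$, $1/\alpha$, and $1/\delta$ are polynomial in $n$. There is no condition on the geometry, and the temperature can be polynomially low. Since the center is arbitrary, the theorem also applies after a small random perturbation of any iterate of polynomial norm.

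Some condition relating $H$ to the ansatz is necessary. If all generators have weight two and $H=Z_1$, then $f$ vanishes identically by time-reversal symmetry.

## IV. Computing with random couplings

A Gaussian coupling has a random magnitude and a random sign. We remove these two kinds of disorder separately.

To control the magnitude of a term $P$, we replace it by many generators $Z_l\otimes P$, each with its own ancilla qubit. At low temperature the ancillas align, and $P$ acquires the coefficient $\pm\sum_l|\theta_l|$, whose magnitude concentrates. If the $Z_l$ are replaced by anticommuting strings, the coefficient is exactly $\pm(\sum_l\theta_l^2)^{1/2}$ at every temperature. The idea of building strong interactions from many weak ones appears in [17], for tuned couplings.

The signs cannot be controlled, so we make them irrelevant. A family of Pauli strings is *redundancy-free* if no product of a nonempty subfamily is proportional to the identity. For such a family, every change of signs is a Pauli conjugation. Hastings and Schmidhuber [18] studied these Hamiltonians and proved hardness results for chosen coefficients, and we claim no priority for their worst-case hardness. Here we need a redundancy-free simulation that preserves states and tolerates relative errors even in its largest coefficients. Proposition 10 provides one.

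Lastly, the fluctuations of a few sums of magnitudes are kept on purpose. Their signs select the input $x(\theta)$.

## V. Hardness of the energy and its gradient

We can now state the main theorem. Parameters are understood to be given to polynomially many bits.

**Theorem 2 (Computation at Random Initialization).** *Let $\ell$ exceed an absolute constant. Consider a circuit of at most $\ell$ Hadamard, NOT, CNOT, and Toffoli gates, with $m\le\ell/2$ classical input bits and acceptance probability $p(x)$. In time $\operatorname{poly}(\ell)$, one can construct a Pauli ansatz in either of two versions:*

- *Version I: the generators have weight $O(1)$, and $\sigma\ge\sigma_0$ for some $\sigma_0=\operatorname{poly}(\ell)$.*
- *Version II: the generators have weight $O(\log\ell)$, and $\sigma\ge1$.*

*The ansatz has a weight-two generator $G_0$ that anticommutes with another generator. It comes with an efficiently computable map $\theta\mapsto x(\theta)\in\{0,1\}^m$ that does not depend on $\theta_0$.*

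*Let $H=G_0$ and $\theta\sim\mathcal N(0,\sigma^2I)$. Then $x(\theta)$ is within $O(1/\ell)$ of uniform in total variation, and $\theta$ can be sampled efficiently conditioned on $x(\theta)$. With probability $1-O(1/\ell)$, both of the following hold.*

*(a) With $s:=1-p(x(\theta))/2$,*

$$
f(\theta)=-s\tanh(s\theta_0)+O(\ell^{-1}),\qquad\partial_0f(\theta)=-s^2\operatorname{sech}^2(s\theta_0)+O(\ell^{-1/2}).\tag{5}
$$

*(b) For every $\nu\ge2^{-\ell}$, a quantum algorithm prepares $\rho(\theta)$ to trace distance $\nu$ in time $\operatorname{poly}(\ell,\sigma,1/\nu)$.*

These instances satisfy Theorem 1(b). For polynomial $\sigma$, a quantum computer can estimate their energy and gradient in polynomial time, by combining Theorem 2(b) with the estimator of [8]. No thermal-state oracle is needed.

**Corollary 3 (No Classical Simulation or Surrogate).** *Fix either version of Theorem 2, with an admissible and polynomially bounded $\sigma$. Say that a procedure succeeds on an ansatz if, given $\theta$, it outputs $f(\theta)$ to within $1/10$ with probability at least $3/4$ over $\theta$ and its own randomness.*

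*(a) If a polynomial-time classical algorithm succeeds on all of these ansätze, then BPP = BQP.*

*(b) If each of these ansätze has a successful classical circuit of polynomial size, then for every prime $\mathfrak p$ and primitive root, discrete logarithms modulo $\mathfrak p$ have circuits of size $\operatorname{poly}(\log\mathfrak p)$.*

*In Version II with $\sigma=1$, both statements also hold with $\partial_0f$ in place of $f$.*

The circuit in part (b) can depend on the ansatz in any way. In particular, it can contain the results of earlier quantum experiments, as allowed in [3].

The same tools apply to Hamiltonians whose ground states are hard to prepare.

**Theorem 4 (Average-Case QMA-Hardness).**

*(a) Suppose that an algorithm, for every Pauli ansatz of weight at most $11$, estimates the smallest eigenvalue of $G(\theta)$ to within $1$ with probability at least $3/4$ over $\theta\sim\mathcal N(0,I)$. Then it solves every problem in QMA under randomized polynomial-time reductions.*

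*(b) Suppose that a polynomial-time quantum algorithm prepares $\rho(\theta)$ to trace distance $1/10$, with probability at least $3/4$ over $\theta\sim\mathcal N(0,\sigma^2I)$. If it does so for all Pauli ansätze of weight $O(\log n)$ at $\sigma=1$, or for all those of weight at most $11$ at all polynomially bounded $\sigma$, then QMA = BQP.*

## VI. Discussion

Theorems 1 and 2 show that, for QBMs, the provable absence of barren plateaus does not imply classical simulability, under the assumptions of Corollary 3. The computation is stored entirely in the choice of generators. Every coupling is trainable and has the same distribution.

The result has limits. The hard ansätze are designed, their degree grows with $n$, and the polynomial overheads are large. Also, their Hamiltonian $H$ is a single Pauli string, whose ground-state energy is known. What is hard is evaluating the landscape that the training algorithm sees. We do not prove that training reaches the ground-state energy, or that it gives a quantum advantage in the final estimate.

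## VII. Conclusion and outlook

We have shown that a randomly initialized QBM can have measurable gradients, efficient state preparation, and a classically hard landscape at once. For closed ansätze that share a non-negligible term with a local Hamiltonian, there is no barren plateau. For general Pauli ansätze, state preparation is hard even on average.

It remains open whether Theorem 2 holds with constant locality and unit variance together, or on a lattice. It would also be useful to reduce the exponent in (3), and to extend Theorem 1 to local Hamiltonians with $\alpha=0$ when the ansatz contains all one-qubit terms.

## Appendix A: Preliminaries

### 1. Notation

A Pauli string is a tensor product of $I,X,Y,Z$, possibly with a minus sign. Its weight is the number of non-identity factors. We write $\langle O\rangle:=\operatorname{Tr}[O\rho(\theta)]$ and $\partial_j:=\partial/\partial\theta_j$. Unmarked norms are operator norms for matrices and Euclidean norms for vectors. The smallest eigenvalue of $K$ is $\lambda_{\min}(K)$.

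### 2. Definitions and standard results

We use two facts from [8]. The first is the Hessian bound $|\partial_j\partial_kf|\le8\|H\|$ for Pauli generators. The second is the gradient formula. In an eigenbasis of $G(\theta)$, with energies $E_a$ and thermal probabilities $p_a$, it gives

$$
-\partial_j\langle G_j\rangle=\sum_{a,b}\mu_{ab}\frac{\tanh y_{ab}}{y_{ab}},\quad\mu_{ab}:=\frac{p_a+p_b}2\left|(G_j-\langle G_j\rangle)_{ab}\right|^2,\quad y_{ab}:=\frac{E_a-E_b}2.\tag{A1}
$$

We also use a standard fact about ground states [19]. Suppose that a sum of Pauli strings has a unique ground state, a spectral gap of at least $1$, and an efficiently preparable state of constant overlap with the ground state. Then the ground state can be prepared, and its energy estimated, to error $\nu$. The time required is polynomial in $1/\nu$, the size of the Hamiltonian, and its coefficients.

Let $K$ act on a mediator register and a system, and let $K'$ act on the system alone. We say that $K$ *simulates* $K'$, with error $\xi$ and mediator state $|\Omega\rangle$, if there is an isometry $\mathcal U$ from the system onto the span of the lowest eigenvectors of $K$ such that

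$$
\|\mathcal U^\dagger K\mathcal U-K'\|\le\xi,\qquad\|\mathcal U-|\Omega\rangle\otimes I\|\le\xi.
$$

Corresponding eigenvalues then differ by at most $\xi$. If $K'$ has a unique ground state $|\phi\rangle$ and gap $g>4\xi$, the ground state of $K$ is within $O(\xi+\xi/g)$ of $|\Omega\rangle|\phi\rangle$.

**Lemma 5 (Perturbative Reductions [20]).** *Let $K_0$ act on the mediators, with a unique zero eigenvector $|\Omega\rangle$ and all other eigenvalues at least $1$. Let $K_0^{-1}$ be its inverse on the complement of $|\Omega\rangle$. Let $V$ and $W$ be Hermitian, with $\langle\Omega|V|\Omega\rangle=0$ and $W$ acting on the system. Set*

$$
V_2:=\langle\Omega|VK_0^{-1}V|\Omega\rangle,\qquad V_3:=\langle\Omega|VK_0^{-1}VK_0^{-1}V|\Omega\rangle.
$$

*For all $\Delta\ge\operatorname{poly}(\|V\|,\|W\|,1/\xi)$, the following hold with error $\xi$:*

1. *$\Delta K_0+\Delta^{1/2}V+W$ simulates $W-V_2$.*
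2. *$\Delta K_0+\Delta^{2/3}V+\Delta^{1/3}V_2+W$ simulates $W+V_3$.*

The next lemma assembles known constructions [21–23]. We give its proof because we need several of their structural properties together.

**Lemma 6 (History Hamiltonian).** *For a circuit as in Theorem 2, there is $\gamma=1/\operatorname{poly}(\ell)\le1$ with the following property. For every $\xi\in(0,\gamma/4)$, one can construct, in time $\operatorname{poly}(\ell,1/\xi)$, a Hamiltonian $T$ on $O(\ell)$ qubits. These include input qubits $1,\dots,m$ and probe qubits $b_0,\dots,b_m$, and:*

1. *The terms of $T$ are strings of weight at most two that contain no $Y$, with coefficients bounded by $\operatorname{poly}(\ell,1/\xi)$. The interaction graph is bipartite and has bounded degree. Only $Z$ acts on the input qubits.*
2. *When the input qubits are fixed to $x$, the lowest eigenvalue is within $\xi$ of zero and the next is at least $\gamma$. The ground state is within $\xi$ of an efficiently preparable state $|\eta_x\rangle$.*
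3. *In $|\eta_x\rangle$, the expectation of $Z_{b_0}$ is $1-p(x)/2$. For $i\ge1$, the expectation of $Z_{b_i}$ is $1-w_ix_i$, for known constants $w_i\in[\frac14,\frac12]$.*

*Proof.* Copy the inputs to work qubits by CNOT gates, and run the circuit on the copies. After each gate, swap its qubits into fresh ones using CNOT gates, so that every qubit meets $O(1)$ gates. Pad with identity gates to length $3n_c-1$, where $2m\le n_c=O(\ell)$. Let gate $3n_c+i$ be a CNOT onto $b_i$, controlled by the output qubit if $i=0$ and by input qubit $i$ otherwise. Then pad to length $4n_c-1$.

Call the gates $U_t$, and take the Feynman–Kitaev Hamiltonian with a unary clock. It has three kinds of terms:

- the clock penalties $|01\rangle\langle01|_{t,t+1}$;
- the propagation terms $\frac12|1\rangle\langle1|_{t-1}\otimes(I-X_t\otimes U_t)\otimes|0\rangle\langle0|_{t+1}$, with absent factors omitted at the two ends;
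- for each work or probe qubit, the penalty $|1\rangle\langle1|\otimes|0\rangle\langle0|_t$, where $t$ is the first gate on that qubit.

For each $x$, the history state is the unique zero-energy state, and the gap is $\Omega(n_c^{-3})$ [21, 22]. Let $\gamma$ be half of this lower bound. Probe $i$ has been written for $n_c-i$ of the $4n_c$ clock values. This gives property 3, with $w_i=(n_c-i)/(2n_c)$.

The Pauli expansion of this Hamiltonian has bounded degree, weight at most six, no $Y$, and only $Z$ on the inputs. We reduce the weight with Lemma 5. Each term to be replaced receives its own mediator $q$, and $K_0=\sum_q|1\rangle\langle1|_q$. All other terms are kept in $W$.

- To replace $cAB$, where $A$ and $B$ have disjoint supports, add $\sqrt{|c|/2}\,X_q(A-\operatorname{sgn}(c)B)$ to $V$, add $|c|I$ to $W$, and use part 1.
- To replace $cABC$, add $X_q(A+B)/\sqrt2+c|1\rangle\langle1|_qC$ to $V$, add $-cC$ to $W$, and use part 2.

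Two rounds of the first replacement give weight three. One round of the second gives weight two. A last round of the first, applied to all weight-two terms, makes the graph bipartite. Each round preserves bounded degree, the absence of $Y$, and the restriction on the inputs.

Applying Lemma 5 separately for each $x$, with error a small multiple of $\xi\gamma$, gives property 2. Here $|\eta_x\rangle$ is the history state with all mediators in $|0\rangle$. ∎

## Appendix B: Justification for main results

### 1. Organization

Section 2 bounds the response of a generator to its own parameter, and Section 3 uses this bound to prove Theorem 1. Sections 4 and 5 remove the random magnitudes and the random signs, respectively. Section 6 combines them to prove Theorem 2. Section 7 proves Corollary 3 and Theorem 4.

### 2. Response of a generator

The first inequality below is a form of the Falk–Bruch inequality [24].

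**Lemma 7 (Response and Anticoncentration).** *For every Pauli ansatz and every $\theta$,*

$$
-\partial_j\langle G_j\rangle\ge\frac{(1-\langle G_j\rangle^2)^2}{\Lambda_j},\qquad\Lambda_j:=1+\sum_{k\ne j}|\theta_k|.\tag{B1}
$$

*For $\theta$ and $\Lambda$ as in Theorem 1 and all $\eta>0$,*

$$
\Pr[\,|\langle G_j\rangle|\le\eta\,]\le2\eta\Lambda/\sigma.\tag{B2}
$$

*Proof.* In the notation of (A1), $\sum_{a,b}\mu_{ab}=1-\langle G_j\rangle^2\le1$. Since $(p_a+p_b)\tanh y_{ab}=p_b-p_a$ and $G_j^2=I$,

$$
\sum_{a,b}\mu_{ab}\,y_{ab}\tanh y_{ab}=\tfrac12\langle G_jG(\theta)G_j-G(\theta)\rangle\le\sum_{k\ne j}|\theta_k|.
$$

Also $y\coth y-y\tanh y=2y/\sinh(2y)\le1$, so that $\sum\mu_{ab}\,y_{ab}\coth y_{ab}\le\Lambda_j$. The Cauchy–Schwarz inequality gives

$$
\Big(\sum\mu_{ab}\Big)^2\le\Big(\sum\mu_{ab}\frac{\tanh y_{ab}}{y_{ab}}\Big)\Big(\sum\mu_{ab}\,y_{ab}\coth y_{ab}\Big),
$$

which proves (B1).

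For (B2), we can assume that $\eta\le1/2$, because $\Lambda\ge\sigma$. Fix all parameters except $\theta_j$. Then $\langle G_j\rangle$ decreases in $\theta_j$, at a rate of at least $1/(2\Lambda_j)$ wherever $|\langle G_j\rangle|\le1/2$. The event therefore confines $\theta_j$ to an interval of length at most $4\eta\Lambda_j$. The density of $\theta_j$ is at most $1/(2\sigma)$, and $\mathbb E[\Lambda_j]\le\Lambda$. ∎

### 3. Absence of flat patches

For a one-qubit Pauli operator $A$, let $\operatorname{ad}_A(O):=\frac i2[A,O]$. This map does not increase the operator norm. Let $f_O(\theta):=\operatorname{Tr}[O\rho(\theta)]$ and $\kappa:=\Lambda/\sigma$. The following is a sublevel-set estimate in the style of van der Corput.

**Lemma 8 (Propagation of Smallness).** *For a closed ansatz, $\theta$ as in Theorem 1, and Hermitian $O$ with $\|O\|\le1$,*

$$
|f_{\operatorname{ad}_AO}(\theta)|\le\|\theta\|\,\|\nabla f_O(\theta)\|.\tag{B3}
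$$

*Furthermore, for all $\varepsilon>0$,*

$$
\Pr\big[\,|f_O|\le\varepsilon^3\text{ and }|f_{\operatorname{ad}_AO}|>\varepsilon\,\big]\le\kappa\varepsilon.\tag{B4}
$$

*Proof.* The map $\operatorname{ad}_A$ sends a Pauli string to zero or to a string with the same support. Since the ansatz is closed, $\operatorname{ad}_AG(\theta)=G(D\theta)$ for a real antisymmetric matrix $D$ with $\|D\|\le1$. Hence $\rho(e^{tD}\theta)=e^{itA/2}\rho(\theta)e^{-itA/2}$. The vector field $\mathcal X:=(D\theta)\cdot\nabla$ thus satisfies $\mathcal Xf_O=-f_{\operatorname{ad}_AO}$, which proves (B3).

Let $g:=f_O$, so that $|\mathcal Xg|\le1$ and $|\mathcal X^2g|\le1$. Let $\varphi$ be the Gaussian density of $\theta$. By antisymmetry, $\mathcal X$ has zero divergence and

$$
\mathcal X\ln\varphi=-(D\bar\theta)\cdot(\theta-\bar\theta)/\sigma^2.
$$

Thus $\mathbb E|\mathcal X\ln\varphi|\le\|\bar\theta\|/\sigma$. Let $\tilde g$ be $g$ clipped to $[-\varepsilon^3,\varepsilon^3]$. Integration by parts gives

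$$
\mathbb E\big[\mathbf 1_{|g|\le\varepsilon^3}(\mathcal Xg)^2\big]=\mathbb E[(\mathcal X\tilde g)(\mathcal Xg)]=-\mathbb E\big[\tilde g\,\big(\mathcal X^2g+(\mathcal Xg)(\mathcal X\ln\varphi)\big)\big]\le\kappa\varepsilon^3.
$$

Markov's inequality now gives (B4). ∎

*Proof of Theorem 1.* For part (a), let $G_j$ attain the maximum that defines $\alpha$. Write $G_j=\pm\prod_{i\in S}A_i$, where $1\le|S|\le k$. A *word* of length $r$ is a composition of $r$ maps $\operatorname{ad}_A$.

We first extract $G_j$ from $H$ by means of words. The map $-\operatorname{ad}_A^2$ projects onto the strings that anticommute with $A$. Therefore

$$
\Pi_i:=-\tfrac12\big(\operatorname{ad}_{X_i}^2+\operatorname{ad}_{Y_i}^2+\operatorname{ad}_{Z_i}^2\big)
$$

projects onto the strings that act on qubit $i$, and $\Pi_i+\operatorname{ad}_{A_i}^2$ projects onto those that act there as $A_i$. It follows that

$$
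\pm\alpha G_j=\prod_{i\notin S}(1-\Pi_i)\prod_{i\in S}(\Pi_i+\operatorname{ad}_{A_i}^2)\,H.\tag{B5}
$$

Expand the first product. Terms that involve more than $k$ qubits in total annihilate $H$. Thus (B5) is a combination of words of length between $2$ and $2k$ applied to $H$, and the absolute values of its coefficients sum to at most $(3n)^k$.

Set $\eta:=\delta\alpha/(5\kappa(3n)^{2k})$ and $\varepsilon_r:=\eta^{3^{2k-r}}$ for $1\le r\le2k$. We exclude three events.

- The event $\|\theta\|>\Lambda/\eta$ has probability at most $\eta$.
- Consider the event that, for some $A$ and some word $\mathsf w$ of length $1\le r<2k$, both $|f_{\mathsf wH}|\le\varepsilon_r$ and $|f_{\operatorname{ad}_A\mathsf wH}|>\varepsilon_{r+1}$ hold. By (B4), its probability is at most $2(3n)^{2k}\kappa\eta$.
- By (B2), the event $|\langle G_j\rangle|\le(3n)^k\eta/\alpha$ has probability at most $2(3n)^k\kappa\eta/\alpha$.

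These probabilities sum to at most $\delta$. Suppose that none of the events occurs and that (3) fails. By (B3), every word of length one satisfies $|f_{\mathsf wH}|\le\eta^{9^k-1}\le\varepsilon_1$. By induction, every word of length $r\le2k$ satisfies $|f_{\mathsf wH}|\le\varepsilon_r\le\eta$. Then (B5) gives $\alpha|\langle G_j\rangle|\le(3n)^k\eta$, which is the third event. This contradiction proves part (a).

For part (b), let $G_i$ anticommute with $G_j$, so that $1-\langle G_j\rangle^2\ge\langle G_i\rangle^2$. By (B2), $|\langle G_i\rangle|\ge\delta\sigma/(4\Lambda)$ except with probability $\delta/2$. By Markov's inequality, $\Lambda_j\le2\Lambda/\delta$ except with probability $\delta/2$. Substituting these bounds into (B1) gives (4). ∎

### 4. Removing the random magnitudes

Let $\{P_a\}_{a\in\mathcal A}\cup\{G_0\}$ be a redundancy-free family, where $G_0$ can be omitted. Give each $a$ its own ancilla register and $M_a$ strings $\Gamma_{a,l}$ on that register. The ansatz consists of $G_0$ and all strings $\Gamma_{a,l}\otimes P_a$. The strings $\Gamma_{a,l}$ and a magnitude $u_a$ are defined as follows.

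- In Version I, $\Gamma_{a,l}$ is $Z$ on the $l$th ancilla, and $u_a:=\sigma^{-1}\sum_l|\theta_{a,l}|$.
- In Version II, the strings $\Gamma_{a,l}$ anticommute pairwise, and $u_a:=\sigma^{-1}(\sum_l\theta_{a,l}^2)^{1/2}$.

For Version II we use a tree construction, as in [25]. Place the ancillas at the internal nodes of a balanced binary tree. To each root-to-leaf path, assign the string with $X$ where the path turns left and $Z$ where it turns right. These strings anticommute pairwise and have weight $O(\log(M_a+1))$.

**Proposition 9 (Effective Hamiltonian).** *Let $K_*:=\theta_0G_0+\sigma\sum_au_aP_a$, with thermal state $\omega$. Then $\lambda_{\min}(G(\theta))=\lambda_{\min}(K_*)$. There is an efficiently implementable channel $\mathcal M_\theta$ that preserves the expectation of $G_0$ and maps eigenstates of $K_*$ into eigenspaces of $G(\theta)$ with the same energy. In Version II, $\rho(\theta)=\mathcal M_\theta(\omega)$. In Version I,*

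$$
\|\rho(\theta)-\mathcal M_\theta(\omega)\|_1\le2^{J+1}\exp\!\left(-\frac{\theta_{\min}^2}{1+\|\theta\|_1}\right),\qquad\theta_{\min}:=\min_{a,l}|\theta_{a,l}|.\tag{B6}
$$

*Proof.* The binary symplectic vectors of a redundancy-free family are linearly independent. For each $\pi\in\{\pm1\}^{\mathcal A}$, Gaussian elimination therefore finds a Pauli string $F_\pi$ that commutes with $G_0$ and satisfies $F_\pi P_aF_\pi=\pi_aP_a$ for all $a$. Hence the spectrum of $K(c):=\theta_0G_0+\sum_ac_aP_a$ is unchanged when any $c_a$ changes sign.

In Version II, $\sum_l\theta_{a,l}\Gamma_{a,l}=\sigma u_a\hat\Gamma_a$ for a traceless Hermitian involution $\hat\Gamma_a$. On the joint eigenspace $\hat\Gamma_a=\pi_a$, the operator $G(\theta)$ equals $F_\pi K_*F_\pi$. Let $\mathcal M_\theta$ append maximally mixed ancillas, measure each $\hat\Gamma_a$, and apply $F_\pi$. Then $\mathcal M_\theta(\omega)=\rho(\theta)$. The measurement is efficient, because $M_a-1$ Pauli rotations of the form $e^{\phi\Gamma_{a,1}\Gamma_{a,l}}$ take $\hat\Gamma_a$ to $\pm\Gamma_{a,1}$.

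In Version I, fix the ancilla values $z_{a,l}=\pm1$. The corresponding block of $G(\theta)$ is $K(c)$, with $c_a=\sum_l\theta_{a,l}z_{a,l}$. Call the block *aligned* if $z_{a,l}=\pi_a\operatorname{sgn}\theta_{a,l}$ for some $\pi$. In that case it equals $F_\pi K_*F_\pi$. Let $\mathcal M_\theta$ choose $\pi$ uniformly, append the aligned ancillas, and apply $F_\pi$.

The function $\lambda_{\min}(K(c))$ is concave and even in each $c_a$, so the aligned blocks minimize it. Likewise, $\Psi(c):=\ln\operatorname{Tr}[e^{-K(c)}]$ is convex and even in each $c_a$, and hence nondecreasing in each $|c_a|$.

Let $B:=1+\|\theta\|_1$. By (B1), $\partial_a^2\Psi\ge1/(2B)$ wherever $|\partial_a\Psi|\le1/2$. Thus $\partial_a\Psi\ge c_a/(2B)$ for $0\le c_a\le\sigma u_a$. In a block that is not aligned, some sum $c_a$ has terms of both signs, and so $(\sigma u_a)^2-c_a^2\ge4\theta_{\min}^2$. Integrating in $c_a$ gives $\Psi(\sigma u)-\Psi(c)\ge\theta_{\min}^2/B$. Summing over at most $2^J$ blocks proves (B6). ∎

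We record some elementary facts about $u_a$ when $\theta\sim\mathcal N(0,\sigma^2I)$. It is a sum of half-normal variables in Version I and a chi variable in Version II. In both cases, its mean is at least $\sqrt{M_a}/2$, and increasing $M_a$ by one increases the mean by at most one. For every $k\ge1$, we can therefore choose $M_a=O(k^2)$ such that

$$
k\le\mathbb E[u_a]\le k+1,\qquad\Omega(1)\le\operatorname{Var}[u_a]\le O(k),\qquad\mathbb E|u_a-\mathbb Eu_a|^3=O(\operatorname{Var}[u_a]^{3/2}).\tag{B7}
$$

We call this choice *targeting* $u_a$ at $k$.

### 5. Removing the random signs

Let $(\mathcal V,\mathcal E)$ be a triangle-free graph of constant maximum degree $D$. Let $L_v$, for $v\in\mathcal V$, be distinct one-qubit operators of the form $X_q$ or $Z_q$, with adjacent ones acting on different qubits. Consider

$$
Q:=\sum_{e=\{v,w\}\in\mathcal E}t_eL_vL_w.\tag{B8}
$$

**Proposition 10 (Robust Redundancy-Free Simulation).** *Let $\xi\in(0,1)$, and let poly denote a polynomial in $|\mathcal V|$, $1+\max_e|t_e|$, and $1/\xi$. One can efficiently construct:*

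- *a register of at most $|\mathcal V|+|\mathcal E|$ mediators, and a product state $|\Omega\rangle$ on it;*
- *a redundancy-free family of $O(|\mathcal V|)$ strings $P_a$ of weight at most $2D+2$;*
- *a tolerance $\zeta\ge1/\mathrm{poly}$;*
- *for each $\Delta\ge\mathrm{poly}$, coefficients $k_a\in[\Delta^{1/2}/\mathrm{poly},\ \Delta\cdot\mathrm{poly}]$.*

*Suppose that $|k_a'/k_a-1|\le\zeta$ for all $a$, and that $W$ is Hermitian, acts trivially on the mediators, and has norm at most $1$. Then $\sum_ak'_aP_a+W$ simulates $Q+W+c_0(k')I$ with error $\xi$, where $c_0(k')$ is efficiently computable. The same holds in each joint eigenspace of any operators $Z_q$ on the system that commute with $W$ and with every $L_v$.*

The tolerance $\zeta$ does not depend on $\Delta$. This will let us increase $\Delta$ until the magnitudes are sufficiently concentrated.

*Proof.* Delete the edges with $|t_e|<\xi/(3|\mathcal E|)$, which changes $Q$ by at most $\xi/3$. Introduce one mediator for each vertex and one for each remaining edge. Set

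$$
\lambda^2:=1+2\max_e|t_e|,\qquad\lambda_v:=2^{\deg v}\lambda,\qquad g_v:=1,\qquad g_e:=\frac{2|t_e|}{\lambda^2-|t_e|}.
$$

Let $|\psi\rangle$ be the $+1$ eigenvector of $(X+Z)/\sqrt2$, and let $|\Omega\rangle$ have every mediator in the state $|\psi\rangle$. Define

$$
K_0:=\sum_{q\in\mathcal V\cup\mathcal E}\frac{g_q}2\Big(I-\frac{X_q+Z_q}{\sqrt2}\Big),\qquad V:=\sum_v\lambda_v\,O_v\otimes L_v.
$$

The mediator string $O_v$ acts as $Y$ on mediator $v$. To specify its other factors, orient the edges arbitrarily. An edge $e$ from $v$ to $w$ contributes these factors:

- $O_v$ acts as $X$ on mediator $w$ and as $X$ on mediator $e$.
- $O_w$ acts as $Z$ on mediator $e$. On mediator $v$, it acts as $Z$ if $t_e>0$ and as $X$ if $t_e<0$.

The family $\{P_a\}$ consists of the strings $O_v\otimes L_v$, together with $-X_q$ and $-Z_q$ for each mediator $q$. The $k_a$ are their coefficients in $\Delta K_0+\Delta^{1/2}V$.

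This family is redundancy-free. Indeed, the $L_v$ are redundancy-free, so a product proportional to the identity contains no string $O_v\otimes L_v$. The remaining strings are distinct one-qubit operators of type $X$ or $Z$, so the product is empty.

We next compute the effective Hamiltonian. Since $\langle\psi|Y|\psi\rangle=0$, we have $\langle\Omega|O_v|\Omega\rangle=0$. The second-order term in Lemma 5 is

$$
V_2=\sum_{v,w}\lambda_v\lambda_w\chi_{vw}L_vL_w,\qquad\chi_{vw}:=\int_0^\infty d\beta\,\langle\Omega|O_ve^{-\beta K_0}O_w|\Omega\rangle.
$$

The integrand factorizes over the mediators. A mediator $q$ on which $O_v$ acts as $A$ and $O_w$ acts as $B$ contributes

$$
\langle A\rangle_\psi\langle B\rangle_\psi+e^{-\beta g_q}\big(\langle AB\rangle_\psi-\langle A\rangle_\psi\langle B\rangle_\psi\big).\tag{B9}
$$

The terms with $v=w$ are multiples of the identity. If $v\ne w$ are not adjacent, then mediator $v$ has $(A,B)=(Y,I)$, and so $\chi_{vw}=0$. For an edge $e$ from $v$ to $w$, the contributions are as follows.

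| Mediator | Contribution |
|---|---|
| $v$ | $i\operatorname{sgn}(t_e)\,e^{-\beta}/\sqrt2$ |
| $w$ | $i\,e^{-\beta}/\sqrt2$ |
| $e$ | $(1-e^{-\beta g_e})/2$ |
| each of the other $2(\deg v+\deg w-2)$ in the two supports | $1/\sqrt2$ |

The last row uses the absence of triangles, which ensures that only one of the two strings acts on each such mediator. Integrating the product gives

$$
\chi_{vw}=\chi_{wv}=-\operatorname{sgn}(t_e)\,2^{-\deg v-\deg w}\frac{g_e}{2(2+g_e)}.
$$

Since $g_e/(2+g_e)=|t_e|/\lambda^2$, we find that $-2\lambda_v\lambda_w\chi_{vw}=t_e$. Thus $-V_2$ equals $Q$ plus a multiple of the identity.

Now perturb the coefficients. Up to a computable constant, $\sum_ak_a'P_a=\Delta K_0'+\Delta^{1/2}V'$. Here $K_0'$ is again a sum of one-qubit terms with ground energy zero. The gaps $g_q$ and couplings $\lambda_v$ have changed by relative amounts $O(\zeta)$, and each mediator ground state has moved by $O(\zeta)$.

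These ground states remain *real*, so the expectation of $Y$ is still exactly zero. The first-order term and the non-adjacent $\chi_{vw}$ therefore still vanish exactly. For an edge, each factor (B9) changes by $O(\zeta)$ uniformly in $\beta$. There are $O(1)$ nontrivial factors, and two of them decay exponentially at a rate close to one. Hence $\chi_{vw}$ changes by $O(\zeta)$, and the non-scalar part of $V_2$ changes by $O(|\mathcal E|\lambda^2\zeta)$. The scalar part can be computed from (B9).

Choose $\zeta$ so that this change, and the change in $|\Omega\rangle$, are at most $\xi/3$. The gap of $K_0'$ is at least $1/\mathrm{poly}$, so after rescaling we can apply Lemma 5 with error $\xi/3$. The computation is unchanged when a conserved $Z_q$ is replaced by $\pm1$. ∎

### 6. Computation at random initialization

*Proof of Theorem 2.* We proceed in five steps.

**Step 1: Construction.** Set $R:=\ell^6$ and $N:=\ell^7$. Let $\mu\in[N^2,N^2+1]$ be the mean of a magnitude targeted at $N^2$. With $\gamma$ from Lemma 6, set

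$$
U:=4N\mu,\qquad\varepsilon:=\frac{\gamma}{\ell U^2},\qquad\xi:=\frac\varepsilon\ell.
$$

Take $T$ from Lemma 6 with error $\xi$, and let

$$
T_1:=T-\varepsilon R\mu\sum_{i=1}^mw_i\frac{I-Z_i}2.
$$

We bring $T_1$ to the form (B8). Collect like terms and drop the identity term. Replace each one-qubit term $tL$ by $tLZ_r$, where $r$ is a new reference qubit for that term. Join the reference qubits in a path with terms $-(S+2)Z_rZ_{r'}$, where $S$ is the sum of the absolute coefficients of $T_1$. Call the result $Q$. Its graph has bounded degree and no triangles. We include $X_{b_0}$ among its vertices, as an isolated vertex if necessary.

Apply Proposition 10 to $Q$ with error $\xi$. Using new qubits $d_0$ and $d_{ih}$, add to the resulting family the strings

$$
G_0:=Z_{d_0}Z_{b_0},\qquad P_{ih}:=-Z_{d_{ih}}Z_{b_i}\quad(1\le i\le m,\ 1\le h\le R).
$$

Each added string has a qubit of its own, so the family remains redundancy-free. It acts on $mR+O(\ell)\le N$ qubits.

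The ansatz is obtained from this family as in Section 4. We target each $u_{ih}$ at $N^2$ and every other $u_a$ at $k_a/\varepsilon$. The generators that contain $X_{b_0}$ anticommute with $G_0$. Finally, define

$$
\bar u_i:=\sum_hu_{ih},\qquad x_i(\theta):=\mathbf 1[\bar u_i<R\mu].
$$

**Step 2: The good event.** By (B7) and the Berry–Esseen theorem, the bits $x_i(\theta)$ have bias $O(R^{-1/2})$. They depend on disjoint sets of parameters. Thus $x(\theta)$ is within $O(1/\ell)$ of uniform, and we can condition on it by rejection sampling, one bit at a time.

The following three conditions hold with probability $1-O(1/\ell)$.

1. $|\bar u_i-R\mu|\ge40\ell$ for all $i$. By the Berry–Esseen theorem, this fails with probability $O(m\ell/\sqrt R)$.
2. $\mu/2\le u_{ih}\le2\mu$ for all $i$ and $h$. By Chebyshev's inequality, this fails with probability $O(mR/\mu)$.
3. $|\varepsilon u_a/k_a-1|\le\zeta$ for all the strings from Proposition 10. For large $\Delta$, each of these bounds fails with probability $O(\varepsilon/(\zeta^2k_a))$. Since $\zeta$ does not depend on $\Delta$, a choice $\Delta=\operatorname{poly}(\ell)$ suffices.

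This fixes the ansatz, with $\ell\le J\le\operatorname{poly}(\ell)$.

In Version I, we also require that $\theta_{\min}\ge\sigma/(\ell J)$ and $\sum_{j\ne0}|\theta_j|\le\ell J\sigma$. Each requirement fails with probability at most $1/\ell$. Set $\sigma_0:=9\ell^3J^4$. Whenever $|\theta_0|\le\sigma\ell$, the right-hand side of (B6) is then at most $2^{J+1}e^{-3J}\le4^{-\ell}$.

None of these conditions involves $\theta_0$. Fix the other parameters so that they hold. What follows is valid for all $|\theta_0|\le\sigma\ell$, which is an event of probability $1-O(1/\ell)$.

**Step 3: The spectrum.** We have

$$
\frac\varepsilon\sigma K_*=\sum_a\varepsilon u_aP_a+W,\qquad W:=\frac{\varepsilon\theta_0}\sigma G_0+\varepsilon\sum_{i,h}u_{ih}P_{ih},
$$

where the first sum runs over the strings from Proposition 10. Since $\|W\|\le\varepsilon U\le1$, this operator simulates $Q+W$ up to a constant.

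Fix one reference qubit $r$. The operators $Z_r$ and $Z_{d_0}$ are conserved, and we call their four joint eigenspaces *sectors*. Conjugation by $Y$ on all qubits preserves $Q+W$ and reverses both $Z_r$ and $Z_{d_0}$. It therefore suffices to analyze $Q+W$ for $Z_r=1$. Let $y:=\theta_0Z_{d_0}/\sigma$, which is a number in $[-\ell,\ell]$ in each sector.

If some other reference qubit has the value $-1$, the energy exceeds the minimum by at least $2(S+2)-2(S+\|W\|)\ge2$. Suppose then that all reference qubits have the value $1$. Fix the conserved input $x$ and the conserved values $z_{ih}=\pm1$ of $Z_{d_{ih}}$. Up to a common constant, $Q+W$ is then $T$ plus a perturbation of norm at most $\varepsilon U$.

By Lemma 6 and first-order perturbation theory, the lowest eigenvalue of this block is

$$
\varepsilon\,\mathcal F(x,z)+O(\xi+\varepsilon^2U^2/\gamma)=\varepsilon\big(\mathcal F(x,z)+O(1/\ell)\big),
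$$

where

$$
\mathcal F(x,z):=y\Big(1-\frac{p(x)}2\Big)-\sum_{i,h}z_{ih}u_{ih}(1-w_ix_i)-R\mu\sum_iw_ix_i.
$$

The corresponding eigenvector is within $O(\xi+\varepsilon U/\gamma)=O(1/\ell)$ of $|\eta_x\rangle$. The other eigenvalues of the block are higher by at least $\gamma/2\ge\varepsilon N^2$.

Since $1-w_ix_i\ge1/2$, changing any $z_{ih}$ from $1$ to $-1$ increases $\mathcal F$ by at least $\mu/2\ge N^2/2$. When every $z_{ih}$ equals $1$,

$$
\mathcal F(x,\mathbf 1)=y\Big(1-\frac{p(x)}2\Big)-\sum_i\bar u_i+\sum_iw_i(\bar u_i-R\mu)x_i.
$$

The last sum is minimized at $x=x(\theta)$. By condition 1, it is larger by at least $10\ell$ at every other $x$. The first term varies by at most $\ell/2$.

We transfer these bounds through the simulation, whose error is $\varepsilon/\ell$, and multiply by $\sigma/\varepsilon$. In each sector, $K_*$ then has the following properties.

- It has a unique ground state. This state is within $O(1/\ell)$ of $|\eta_{x(\theta)}\rangle$ tensored with a known product state, up to the conjugation by $Y$ when $Z_r=-1$.
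- Every excitation energy is at least $8\ell\sigma$.
- All but at most $2^m$ of the excitation energies are at least $N^2\sigma/3$.

Since $\sigma\ge1$, the total thermal weight of the excited states is at most

$$
2^me^{-8\ell}+2^Ne^{-N^2/3}\le4^{-\ell}.\tag{B10}
$$

**Step 4: Energy and gradient.** Fix $Z_r=1$. Let $E(t)$ be the ground-state energy of $K_*$ when $\theta_0Z_{d_0}$ is replaced by a number $t$. For $|t|\le\sigma\ell$, Step 3 shows that the ground state is unique and that the expectation of $Z_{b_0}$ in it is $s+O(1/\ell)$. The Hellmann–Feynman theorem gives

$$
E(\theta_0)-E(-\theta_0)=2\theta_0\big(s+O(1/\ell)\big).
$$

By (B10), and because $s\ge1/2$, the thermal expectation of $Z_{d_0}$ given $Z_r=1$ is $-\tanh(s\theta_0)+O(1/\ell)$. The expectation of $G_0$ is therefore $-s\tanh(s\theta_0)+O(1/\ell)$.

For $Z_r=-1$, the same calculation applies with $-s$ in place of $s$, and it gives the same value. Proposition 9 now yields the first equality in (5).

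This equality holds uniformly for $|\theta_0|\le\sigma\ell$. Both $f$ and $-s\tanh(s\theta_0)$ have second derivatives in $\theta_0$ bounded by $8$, the former by the Hessian bound of [8]. Comparing their difference quotients with step $\ell^{-1/2}$ yields the second equality in (5).

**Step 5: State preparation.** In each sector, $K_*$ has a gap of at least $1$, and we can efficiently prepare a state close to its ground state. The fact recalled in Appendix A lets us estimate the four ground-state energies and prepare the four ground states, each to a small multiple of $\nu$. Choose a sector according to the estimated Boltzmann weights, prepare its ground state, and apply $\mathcal M_\theta$. By (B10) and Proposition 9, the output is within $\nu$ of $\rho(\theta)$. ∎

### 7. Complexity consequences

*Proof of Corollary 3.* Suppose that each $p(x)$ is within a sufficiently small constant of $0$ or $1$, and that $\ell$ is large. By (5), $f(\theta)$ is usually close to one of two known values, corresponding to $s=1$ and $s=1/2$. These values differ by more than $0.21$ when $|\theta_0|\ge0.3$. The two values of $\partial_0f$ differ by more than $0.21$ when $|\theta_0|\le1$. The first event has probability at least $0.68$ for all $\sigma\ge1$, and the second does for $\sigma=1$.

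On the relevant event, guess the value that is nearer to the estimate. Otherwise, guess at random. A successful procedure thereby determines whether $x(\theta)$ is accepted with probability at least

$$
(0.68-0.25)+\tfrac12(0.32)-O(1/\ell)\ge0.58.
$$

For part (a), take $m=0$ and a circuit for any given instance of a problem in BQP. The gates of Theorem 2 suffice for this [26]. Repeating with fresh $\theta$ and taking a majority decides the instance classically.

For part (b), let $m:=2\lceil\log_2\mathfrak p\rceil$, and map $x$ to the nearly uniform residue $1+(x\bmod(\mathfrak p-1))$. Take a circuit that uses Shor's algorithm [27] to decide whether the discrete logarithm of this residue lies in the lower half of its range. Given a residue, choose a random preimage $x$, sample $\theta$ conditioned on $x(\theta)=x$, and apply the test above. This predicts the bit with constant advantage for a uniform residue.

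Blum and Micali [28] proved that such a predictor yields a probabilistic polynomial-time algorithm for the entire discrete logarithm. Amplifying this algorithm and fixing its random bits gives the claimed circuits. ∎

*Proof of Theorem 4.* Estimating the ground-state energy of $\sum_{\{q,q'\}}t_{qq'}(X_qX_{q'}+Z_qZ_{q'})$ on a square lattice, with polynomially bounded real weights and an inverse-polynomial promise gap, is QMA-complete [29, Theorem 3]. Such a Hamiltonian $Q$ has the form (B8) with $D=4$.

Let $N$ bound the number of its qubits and mediators, and rescale $Q$ so that the promise gap is at least $10N$. Apply Proposition 10 with $W=0$ and $\xi=1/2$. Then build the ansatz of Section 4 without $G_0$, targeting $u_a$ at $k_a$. In Version I, the generators have weight at most $2D+3=11$.

For a polynomially large $\Delta$, Chebyshev's inequality shows that every $u_a$ is within tolerance with probability at least $0.99$. On this event, Propositions 9 and 10 give

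$$
\big|\sigma^{-1}\lambda_{\min}(G(\theta))-c_0(u)-\lambda_{\min}(Q)\big|\le\tfrac12.
$$

This holds for every $\sigma>0$ in both versions. An estimate as in part (a) therefore decides the instance with probability at least $0.74$.

For part (b), use Version II at $\sigma=1$, or Version I with a polynomial $\sigma$ large enough that (B6) is negligible with probability $0.99$. In the state $\omega$, the energy exceeds $\lambda_{\min}(K_*)+N$ with probability at most $(2/e)^N$. By Proposition 9, measuring $G(\theta)$ on the prepared state by phase estimation then decides the instance with probability greater than $0.6$. Repeating with fresh $\theta$ shows that QMA is contained in BQP. ∎
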